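\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pp}{\mathrm{P}}

\begin{document}

\title{\bf Eigenvalues of a class of one-dimensional stochastic Hamiltonian
systems: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We treat the one-dimensional stochastic Hamiltonian eigenvalue problem of Jing
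and Wang under their assumptions: continuous coefficients, the monotonicity
condition, $H_{23}=-H_{33}H_{13}$ and $h_{22}<0$. Their main theorem says that
the eigenvalues above an explicit threshold are simple and form a sequence
$\lambda_m\to+\infty$ with $\lambda_m=O(m^2)$. We replace the analysis of Riccati
blow-up times by one It\^o computation and one Pr\"ufer angle. This finds every
real eigenvalue together with its multiplicity. It also shows that the theorem
needs a correction: its conclusion holds if and only if an explicit
non-degeneracy condition holds, and a smooth example violates that condition.
Under the condition we obtain the exact limit of $\lambda_m/m^2$. The condition is
satisfied by analytic coefficients, by generic continuous coefficients and, above
a possibly larger threshold, whenever $H_{33}$ is Lipschitz.
\end{abstract}

\noindent{\bf Keywords}: Stochastic Hamiltonian system; Eigenvalue problem;
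Forward-backward SDE; Wronskian; Pr\"ufer angle; Statistic period.

\medskip
\noindent{\bf 2020 AMS MSC}: 60H10; 34B24; 34F05; 34L20.

\section{Introduction}

Fix $T>0$ and a real Brownian motion $B$ on a complete probability space
$(\Omega,\mathscr F,\mathbb P)$, with augmented natural filtration
$\{\mathscr F_t\}$. Write $M^2$ for the space of real progressively measurable
processes that are square integrable on $[0,T]\times\Omega$. A real number
$\lambda$ is an \emph{eigenvalue} of the stochastic Hamiltonian system
\begin{equation}\label{evp}
\left\{
\begin{aligned}
&\dd x_t=[H_{21}x_t+(H_{22}-\lambda h_{22})y_t+H_{23}z_t]\,\dd t
        +[H_{31}x_t+H_{32}y_t+H_{33}z_t]\,\dd B_t,\\
&-\dd y_t=[H_{11}x_t+H_{12}y_t+H_{13}z_t]\,\dd t-z_t\,\dd B_t,\qquad t\in[0,T],\\
&x_0=0,\qquad y_T=0,
\end{aligned}
\right.
\end{equation}
if this system has a nonzero solution $(x,y,z)\in(M^2)^3$. The solutions form the
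\emph{eigenspace} of $\lambda$. We work throughout under the hypothesis of Jing
and Wang \cite[Assumption 3.1]{JW}.

\begin{ass}\label{ass}
The symmetric matrix $H=(H_{ij})_{3\times3}$ and the real function $h_{22}$ are
deterministic and continuous on $[0,T]$, with $h_{22}<0$ and
$H_{23}=-H_{33}H_{13}$. The monotonicity condition holds: for some $\beta>0$,
\begin{equation}\label{mon}
-H_{11}x^2+H_{22}y^2+2H_{23}yz+H_{33}z^2\le-\beta(x^2+y^2+z^2)
\quad\text{on }[0,T]\times\R^3 .
\end{equation}
\end{ass}

We abbreviate
\[
a=H_{21}+\tfrac12H_{13}^2,\quad c=H_{13},\quad p=H_{33}H_{13}^2-H_{22},\quad
q=H_{11},\quad w=-h_{22}.
\]
The left side of \eqref{mon} equals $-qx^2-py^2+H_{33}(z-cy)^2$. So the
inequalities in Assumption~\ref{ass} say exactly that $p$, $q$, $w$ and $-H_{33}$
are positive. For $-\infty\le\ell<+\infty$, consider the statement
\begin{quote}
$\Pp(\ell)$: \emph{the eigenvalues of \eqref{evp} in $(\ell,+\infty)$ form an
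increasing sequence $\lambda_m\to+\infty$, each of them has a one-dimensional
eigenspace, and $\lambda_m=O(m^2)$.}
\end{quote}

The problem goes back to Peng \cite{Peng}. For constant coefficients and
$h_{22}=H_{22}$, his Theorem~3.2 and the growth estimate of Jing and Wang
\cite{JWnote} together give $\Pp(-\infty)$. The main theorem of \cite{JW}
(Theorem 1.5 there, which combines Theorems 4.7 and 6.1) asserts that
\begin{equation}\label{claim}
\text{Assumption \ref{ass} implies }\Pp(\lambda_b),\qquad\text{where }
\lambda_b=\frac{\max p}{\min w}.
\end{equation}
Systems with a Poisson process or a Markov chain are studied in \cite{WW} and
\cite{CHW}. The proofs known to us all follow Peng's scheme. They alternate
between a Riccati equation and its Legendre dual, follow the successive blow-up
times as $\lambda$ varies, and glue eigenfunctions together from local pieces. In
\cite{JW} the growth rate then comes from comparison with two systems with
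constant coefficients.

Our proof uses instead the solution $\phi_\lambda=(u_\lambda,v_\lambda)^\top$ of
one linear equation,
\begin{equation}\label{ode}
\phi_\lambda'=A_\lambda\phi_\lambda,\qquad
\phi_\lambda(T)=\begin{bmatrix}1\\0\end{bmatrix},\qquad
A_\lambda=\begin{bmatrix}a&\lambda w-p\\-q&-a\end{bmatrix}.
\end{equation}
The vector $\phi_\lambda$ exists on all of $[0,T]$ and never vanishes. Put
\[
g_\lambda=u_\lambda-H_{33}v_\lambda,\qquad
N_\lambda=\{t\in[0,T]:g_\lambda(t)=0\},
\]
and call $\lambda$ \emph{degenerate} if the Lebesgue measure $|N_\lambda|$ is
positive. Here is the main result.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] The real zeros of $\lambda\mapsto u_\lambda(0)$ form a sequence
$0<\mu_1<\mu_2<\cdots$, and
\[
\lim_{m\to\infty}\frac{\mu_m}{m^2}=\frac{\pi^2}{L^2},\qquad
L=\int_0^T\sqrt{-H_{11}h_{22}}\,\dd t .
\]
\item[(ii)] The $\mu_m$ are exactly the eigenvalues that have an eigenfunction
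with $y_0\ne0$. One such eigenfunction is
\begin{equation}\label{eigf}
(x,y,z)=\Gamma\,(u_{\mu_m},v_{\mu_m},c\,v_{\mu_m}),\qquad
\Gamma_t=\exp\Big(\int_0^tc\,\dd B-\int_0^tc^2\,\dd r\Big).
\end{equation}
\item[(iii)] A non-degenerate $\lambda$ is an eigenvalue only if it is one of the
$\mu_m$, and then its eigenspace is one-dimensional. Every degenerate $\lambda$ is
an eigenvalue with an infinite-dimensional eigenspace.
\item[(iv)] For every $\ell$, in particular for $\ell=\lambda_b$, the statement
$\Pp(\ell)$ holds if and only if no $\lambda>\ell$ is degenerate. In that case
$\lambda_m/m^2\to\pi^2/L^2$.
\end{enumerate}
\end{thm}

Degenerate values do occur, and so \textbf{the assertion \eqref{claim} is false as
printed}. Example~\ref{ex1} is a counterexample with smooth coefficients that can
be checked by direct substitution. Theorem~\ref{main} adds no hypothesis to those
of \cite{JW}, and it yields the conclusion $\Pp(\lambda_b)$ in every case in which
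that conclusion is true. The next result shows that the exceptions are rare.

\begin{prop}\label{suff}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] If $H$ and $h_{22}$ are real analytic on $[0,T]$, for instance
constant, then $\Pp(-\infty)$ holds.
\item[(b)] If $H_{33}$ is Lipschitz, then $\Pp(\ell)$ holds with the finite
threshold $\ell=\operatorname{ess\,sup}\Lambda$, where
\[
\Lambda=\big(p+H_{33}'-2aH_{33}-qH_{33}^2\big)/w .
\]
If moreover $H_{33}'\le2aH_{33}+qH_{33}^2$ a.e., then $\Pp(\lambda_b)$ holds.
\item[(c)] Among all coefficients satisfying Assumption \ref{ass}, with the
uniform topology, those for which $\Pp(-\infty)$ holds form a dense $G_\delta$
set.
\end{enumerate}
\end{prop}

\begin{rem}\label{credit}
The proof of Theorem \ref{main} uses no result of \cite{JW,JWnote,Peng}. It rests
on textbook facts: well-posedness of linear SDEs, It\^o's formula, the
Burkholder--Davis--Gundy inequality and differentiable dependence of an ODE on a
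parameter. It does borrow three ideas.
Taking $(y_0,z)$ as controls and measuring the failure of the terminal condition
is the method of optimal control of Ma and Yong \cite{MYbook,MY}.
Equation \eqref{ode} is the classical linearization \cite{Reid}, through
$k=v_\lambda/u_\lambda$, of the Riccati equation of \cite{Peng} and
\cite[(3.11)]{JW}; for this device in linear forward-backward equations see
\cite[Chapter 2]{MYbook}.
The angle in Section~\ref{sec-pre} is Pr\"ufer's \cite{Prufer}, in the usual
scaled form \cite{Pryce}. Accordingly, part (i) is classical Sturm--Liouville
theory (compare \cite{AM}), which we prove in order to be self-contained.
What we have not found in earlier work is the identity \eqref{key} and its
consequences for \eqref{evp}.
\end{rem}

Sections \ref{sec-pre}--\ref{sec-proof} contain the whole proof of
Theorem~\ref{main}. Proposition~\ref{suff} is proved in Section~\ref{sec-suff}.
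Section~\ref{sec-app} recovers the estimate of the statistic period from
\cite{JW} for the eigenfunctions \eqref{eigf}, and Section~\ref{sec-ex} gives the
counterexamples.

\section{Preliminaries}\label{sec-pre}

Fix a positive function $\sigma\in C^1[0,T]$. (The choice $\sigma=1$ suffices for
everything except the exact constant $\pi^2/L^2$.) For $s>0$ and $\lambda=s^2$,
define a continuous angle $\theta=\theta(t,s)$ by
\[
(u_\lambda,\ s\sigma v_\lambda)=R\,(\cos\theta,\ \sin\theta),\qquad R>0,\qquad
\theta(T,s)=0 .
\]
Since $R^2\theta'=u_\lambda(s\sigma v_\lambda)'-s\sigma v_\lambda u_\lambda'$,
equation \eqref{ode} gives
\begin{equation}\label{angle}
-\theta'=F(t,\theta,s):=s\Big(\sigma q\cos^2\theta+\frac w\sigma\sin^2\theta\Big)
+\Big(a-\frac{\sigma'}{2\sigma}\Big)\sin2\theta-\frac{p}{s\sigma}\sin^2\theta .
\end{equation}
Let $L_\sigma^-=\int_0^T\min(\sigma q,w/\sigma)\,\dd t>0$ and
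$L_\sigma^+=\int_0^T\max(\sigma q,w/\sigma)\,\dd t$. Integrating \eqref{angle}, we
find a constant $C_\sigma$ such that
\begin{equation}\label{bounds}
sL_\sigma^--C_\sigma\le\theta(0,s)\le sL_\sigma^++C_\sigma,\qquad s\ge1 .
\end{equation}

\begin{lem}\label{zeros}
The real zeros of $\lambda\mapsto u_\lambda(0)$ form a sequence
$0<\mu_1<\mu_2<\cdots$ tending to $+\infty$. For every choice of $\sigma$,
\begin{equation}\label{quant}
\theta(0,\sqrt{\mu_m})=\big(m-\tfrac12\big)\pi .
\end{equation}
\end{lem}

\begin{proof}
If $\lambda<\min(p/w)$, then
$(u_\lambda v_\lambda)'=(\lambda w-p)v_\lambda^2-qu_\lambda^2<0$, so
$u_\lambda v_\lambda>0$ on $[0,T)$. Hence no $\lambda\le0$ is a zero. Also, for
small $s>0$ we get $\sin2\theta>0$ on $[0,T)$, which forces
$0<\theta(0,s)<\pi/2$.

As $p,q,w>0$, we have $F_s>0$. The derivative $\psi=\partial_s\theta$ solves
$-\psi'=F_\theta\psi+F_s$ with $\psi(T)=0$, so
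\[
\partial_s\theta(0,s)=\int_0^TF_s\,\exp\Big(\int_0^tF_\theta\,\dd r\Big)\dd t>0 .
\]
Thus $\theta(0,\cdot)$ is continuous and strictly increasing, starts in
$(0,\pi/2)$, and tends to $+\infty$ by \eqref{bounds}. It therefore takes each
value $(m-\frac12)\pi$, $m\ge1$, exactly once. Finally, $u_{s^2}(0)=0$ if and only
if $\cos\theta(0,s)=0$.
\end{proof}

\section{Formulation as a forward problem}\label{sec-form}

Fix $\lambda\in\R$ and substitute $z=cy+\zeta$. Because
$H_{23}=H_{32}=-cH_{33}$, the two equations in \eqref{evp} become
\begin{align*}
\dd x&=\big[(a-\tfrac12c^2)x+(\lambda w-p)y-cH_{33}\zeta\big]\dd t
       +(cx+H_{33}\zeta)\,\dd B,\\
\dd y&=\big[-qx-(a+\tfrac12c^2)y-c\zeta\big]\dd t+(cy+\zeta)\,\dd B .
\end{align*}
Since $\mathscr F_0$ is trivial, $y_0$ is a constant $\eta$. With
$\xi=(x,y)^\top$ and $\nu=(H_{33},1)^\top$ we arrive at
\begin{equation}\label{forward}
\dd\xi=\big(A_\lambda\xi-\tfrac12c^2\xi-c\zeta\nu\big)\dd t
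       +(c\xi+\zeta\nu)\,\dd B,\qquad \xi_0=(0,\eta)^\top .
\end{equation}
For every $(\eta,\zeta)\in\R\times M^2$, this linear SDE has a unique continuous
adapted solution, and $\E\sup_t|\xi_t|^2<\infty$. So
$(x,y,z)\mapsto(y_0,z-cy)$ is a linear bijection from the solutions of \eqref{evp}
onto the pairs $(\eta,\zeta)$ for which $y_T=0$. The next identity finds these
pairs.

\begin{lem}\label{identity}
For all $(\eta,\zeta)\in\R\times M^2$, the solution of \eqref{forward} satisfies
\begin{equation}\label{key}
\E\,y_T^2=u_\lambda(0)^2\,\eta^2+\E\int_0^Tg_\lambda(t)^2\,\zeta_t^2\,\dd t .
\end{equation}
\end{lem}

\begin{proof}
Consider the Wronskian $W=\det(\phi_\lambda,\xi)=u_\lambda y-v_\lambda x$. It has
$W_0=u_\lambda(0)\eta$ and $W_T=y_T$. Since $A_\lambda$ has trace zero,
$\det(A_\lambda\phi_\lambda,\xi)+\det(\phi_\lambda,A_\lambda\xi)=0$. Also
$\det(\phi_\lambda,\nu)=g_\lambda$. Hence \eqref{ode} and \eqref{forward} give
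\[
\dd W=-\big(\tfrac12c^2W+cg_\lambda\zeta\big)\dd t+(cW+g_\lambda\zeta)\,\dd B ,
\]
and by It\^o's formula
\[
\dd(W^2)=g_\lambda^2\zeta^2\,\dd t+2W(cW+g_\lambda\zeta)\,\dd B .
\]
We have $\E\sup_tW_t^2<\infty$ and $cW+g_\lambda\zeta\in M^2$. By the
Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, the stochastic integral
is a martingale. Taking expectations gives \eqref{key}.
\end{proof}

\section{Existence, multiplicity and growth of the eigenvalues}\label{sec-proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The sequence comes from Lemma \ref{zeros}. By \eqref{bounds} and
\eqref{quant},
\[
\frac{\pi}{L_\sigma^+}\le\liminf_{m\to\infty}\frac{\sqrt{\mu_m}}m
\le\limsup_{m\to\infty}\frac{\sqrt{\mu_m}}m\le\frac{\pi}{L_\sigma^-}.
\]
The numbers $\mu_m$ do not depend on $\sigma$. Let $\sigma$ tend uniformly to the
positive continuous function $\sqrt{w/q}$. Then both $L_\sigma^-$ and $L_\sigma^+$
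tend to $\int_0^T\sqrt{qw}\,\dd t=L$.

(ii) By Lemma \ref{identity}, the bijection of Section \ref{sec-form} maps the
solutions of \eqref{evp} onto
\begin{equation}\label{space}
\{\eta\in\R:\ u_\lambda(0)\eta=0\}\ \times\
\{\zeta\in M^2:\ \zeta=0\text{ a.e.\ outside }N_\lambda\times\Omega\}.
\end{equation}
The first factor is $\R$ if $\lambda$ is one of the $\mu_m$, and $\{0\}$
otherwise. Since $\eta=y_0$, this is the first assertion. Next,
$\dd\Gamma=\Gamma(-\frac12c^2\,\dd t+c\,\dd B)$. So for $\lambda=\mu_m$ the
process $\xi=\Gamma\phi_\lambda$ solves \eqref{forward} with $\zeta=0$ and
$\eta=v_\lambda(0)\ne0$, and it has $y_T=0$. This is \eqref{eigf}.

(iii) If $|N_\lambda|=0$, the second factor in \eqref{space} is $\{0\}$. If
$|N_\lambda|>0$, it contains the infinite-dimensional space $L^2(N_\lambda)$ of
deterministic functions.

(iv) By (iii), a degenerate $\lambda>\ell$ contradicts $\Pp(\ell)$. Suppose there
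is none, and let $n$ be the number of $j$ with $\mu_j\le\ell$. By (ii) and (iii),
the eigenvalues in $(\ell,+\infty)$ are $\lambda_m=\mu_{m+n}$, $m\ge1$, and their
eigenspaces are one-dimensional. By (i), $\lambda_m/m^2\to\pi^2/L^2$.
\end{proof}

\begin{rem}
The threshold $\lambda_b$ played no role. Theorem \ref{main} therefore also
describes the eigenvalues in $(0,\lambda_b]$, which are left undetermined in
\cite{JW} unless a further condition is imposed (see Sections 5 and 8 there).
\end{rem}

\section{Sufficient conditions for non-degeneracy}\label{sec-suff}

\begin{proof}[Proof of Proposition \ref{suff}]
We apply Theorem \ref{main}(iv) in each case.

(a) The function $g_\lambda$ is analytic on $[0,T]$ and $g_\lambda(T)=1$, so
$N_\lambda$ is finite.

(b) Now $g_\lambda$ is Lipschitz, so $g_\lambda'=0$ a.e.\ on its zero set
$N_\lambda$. On $N_\lambda$ we have $u_\lambda=H_{33}v_\lambda$, and hence
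$v_\lambda\ne0$. By \eqref{ode}, a.e.\ on $N_\lambda$,
\[
g_\lambda'=au_\lambda+(\lambda w-p)v_\lambda-H_{33}'v_\lambda
           +H_{33}(qu_\lambda+av_\lambda)=w\,(\lambda-\Lambda)\,v_\lambda .
\]
Therefore
\begin{equation}\label{level}
\Lambda=\lambda\quad\text{a.e.\ on }N_\lambda ,
\end{equation}
and no $\lambda>\operatorname{ess\,sup}\Lambda$ is degenerate. Under the
additional inequality, $\Lambda\le p/w\le\lambda_b$ a.e.

(c) The coordinates $(a,c,p,q,w,H_{33})$ identify the admissible coefficients
homeomorphically with the open set $\mathcal C=\{p,q,w,-H_{33}>0\}$ in
$C[0,T]^6$. Let $\mathcal D_j\subset\mathcal C$ consist of the points at which
$|N_\lambda|\ge1/j$ for some $\lambda\in[-j,j]$. Then $\Pp(-\infty)$ fails exactly
on $\bigcup_{j\ge1}\mathcal D_j$. By Baire's theorem, it suffices to show that
each $\mathcal D_j$ is closed in $\mathcal C$ and has empty interior.

Let a sequence in $\mathcal D_j$ converge in $\mathcal C$. Along a subsequence the
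associated parameters converge to some $\lambda\in[-j,j]$, and the associated
functions $g^{(i)}$ converge uniformly to the function $g_\lambda$ of the limit
point. Their zero sets $N^{(i)}$ satisfy $\limsup_iN^{(i)}\subset N_\lambda$, so
$|N_\lambda|\ge1/j$. Thus $\mathcal D_j$ is closed.

Given any point of $\mathcal C$, keep $a,c,p,q,w$. Replace $H_{33}$ by an
arbitrarily close piecewise linear function whose slopes are all so large in
absolute value that $|\Lambda|>j$ a.e. By \eqref{level}, the new point lies
outside $\mathcal D_j$.
\end{proof}

\section{Application: the statistic period of the eigenfunctions}\label{sec-app}

Let $\lambda=\mu_m>\lambda_b$, so that $\lambda w>p$. In \eqref{angle} we then have
$F>0$ whenever $\theta$ is a multiple of $\pi/2$. As $t$ decreases, $\theta$ can
therefore cross each such level only once, and only upwards. By \eqref{quant}, the
times at which $\theta$ is a multiple of $\pi/2$ are
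\[
T=t_0>t_1>\dots>t_{2m-1}=0,\qquad \theta(t_j,\sqrt{\mu_m})=j\pi/2 .
\]
Since $\Gamma>0$, the component $x$ of \eqref{eigf} vanishes exactly at the $m$
times with odd index, and $y$ exactly at the $m$ times with even index. The times
$t_1,t_2,\dots$ are the alternating blow-up times of $k=v_\lambda/u_\lambda$ and
$1/k$. The integer $m$ with $t_{2m-1}=0$ is the \emph{statistic period} used in
\cite[Section 7]{JW}. For these eigenfunctions we recover
\cite[Theorem 1.6]{JW}.

\begin{cor}
Let Assumption \ref{ass} hold and let $C\in\R$. Take constants with
$0<\check H_{11}\le H_{11}\le\hat H_{11}$ and
$\check h_{22}\le h_{22}\le\hat h_{22}<0$ on $[0,T]$. For all large $m$,
\[
C+\frac{\pi^2m^2}{-2\hat H_{11}\check h_{22}T^2}\ \le\ \mu_m\ \le\
\frac{4\pi^2m^2}{-\check H_{11}\hat h_{22}T^2}.
\]
For such $m$, if $\mu_j>\lambda_b$ is above the upper bound (respectively, below
the lower bound), then its eigenfunction \eqref{eigf} has statistic period greater
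(respectively, less) than $m$. When $\Pp(\lambda_b)$ holds, the two bounds also
hold for $\lambda_m$ with $m$ large.
\end{cor}

\begin{proof}
The bounds follow from Theorem \ref{main}(i) and (iv), because
\[
-\check H_{11}\hat h_{22}T^2\le L^2\le-\hat H_{11}\check h_{22}T^2 .
\]
The statistic period belonging to $\mu_j$ is $j$, and $\mu_j$ increases strictly
with $j$.
\end{proof}

\section{Examples showing that degenerate eigenvalues occur}\label{sec-ex}

In this section
\[
T=\frac{3\pi}2,\qquad H=\operatorname{diag}(1,-1,H_{33}),\qquad h_{22}=-1,\qquad
J=\Big[\frac{2\pi}3,\frac{5\pi}6\Big].
\]
Assumption \ref{ass} holds for every continuous $H_{33}<0$. We have $a=c=0$,
$p=q=w=1$ and $\lambda_b=1$. Problem \eqref{evp} reads
\begin{equation}\label{exsys}
\dd x=(\lambda-1)y\,\dd t+H_{33}z\,\dd B,\qquad \dd y=-x\,\dd t+z\,\dd B,\qquad
x_0=y_T=0 .
\end{equation}

\begin{exam}[Simplicity can fail]\label{ex1}
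Let $H_{33}$ be a smooth negative function equal to $\tan t$ on $J$, and let
$\lambda=2>\lambda_b$. For any continuous function $f$ supported in $J$, put
\[
Z_t=1+\int_0^tf\,\dd B,\qquad x_t=Z_t\sin t,\qquad y_t=Z_t\cos t,\qquad
z_t=f(t)\cos t .
\]
Then $x_0=y_T=0$, $\dd y=-x\,\dd t+z\,\dd B$ and
$\dd x=y\,\dd t+f(t)\sin t\,\dd B$. Moreover $f(t)\sin t=H_{33}(t)z_t$ for all
$t$. So every such $f$ gives a solution of \eqref{exsys}, and the eigenspace of
$\lambda=2$ is infinite-dimensional. This disproves \eqref{claim}.
\end{exam}

For $\lambda=1+\omega^2$ with $\omega>0$, we have
$u_\lambda=\cos(\omega(T-t))$ and $v_\lambda=\omega^{-1}\sin(\omega(T-t))$. Hence
$1+\omega^2$ is degenerate as soon as $H_{33}$ agrees on some interval with
\[
G_\omega(t)=\omega\cot(\omega(T-t)).
\]

\begin{exam}[Discreteness can fail]\label{ex2}
Let $\omega(\cdot)$ be the Cantor function, rescaled to map $J$ onto $[1,1.1]$.
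For $t\in J$ we have $\omega(t)(T-t)\in[2\pi/3,11\pi/12]$. So
$H_{33}(t)=G_{\omega(t)}(t)$ is continuous and negative on $J$, and we extend it
continuously to $[0,T]$ by constants. Each interval on which $\omega(\cdot)$ is
constant produces a degenerate value. The eigenvalues are therefore dense in
$[2,2.21]$.
\end{exam}

\begin{exam}[Raising the threshold does not suffice]\label{ex3}
For $j\ge1$ choose $\omega_j>j$ with $G_{\omega_j}(1/j)=-1$. This is possible
because $\omega\mapsto G_\omega(1/j)$ takes every real value between consecutive
poles. Choose disjoint open intervals $I_j\subset(0,T)$ with $1/j\in I_j$ and
$|G_{\omega_j}+1|<2^{-j}$ on $I_j$. Let $\chi_j:[0,T]\to[0,1]$ be continuous,
compactly supported in $I_j$ and equal to $1$ near $1/j$. Then
\[
H_{33}=-1+\sum_{j\ge1}\chi_j\,(G_{\omega_j}+1)
\]
is continuous and negative, and every $1+\omega_j^2$ is degenerate. So $\Pp(\ell)$
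fails for every $\ell$.
\end{exam}

\begin{rem}
The step of \cite{JW} that fails in these examples is the uniqueness statement of
Lemma 2.4 under the weaker condition (2.8) there. In the notation of its proof,
the energy estimate gives $\hat y=0$ and $(1-KH_{33})\hat z=0$. It does not give
$\hat z=0$ on the set where $1-KH_{33}=0$, and for $K=v_\lambda/u_\lambda$ that set
is $N_\lambda$. The vanishing of this factor is a known obstruction to the
well-posedness of forward-backward equations; see \cite{MWZZ} and
\cite[Section 4]{FI}. By Proposition~\ref{suff}(a), the constant-coefficient
results of \cite{Peng,JWnote} quoted in the introduction are not affected.
\end{rem}

\end{document}
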